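# A Sharp Cubic Depth Limit for Gradient Norm Equality under Worst-Case Gain Errors in Infinite-Width Serial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-normalizing activation functions are meant to keep a deep network stable when its weights have the wrong scale. We determine how much any such function can achieve. We consider infinite-width serial networks with pointwise activations and no normalization layers, in which each layer's weight variance is off by its own worst-case factor in $[e^{-\gamma},e^{\gamma}]$, $\gamma\le1$. The second moments of the activations must stay in $[e^{-A},e^{A}]$, and the squared gradient norms of all layers must agree within a factor $e^B$. If every layer may have its own activation, the largest possible depth is
$$(1+o(1))\,A^2B^2/\gamma^3\qquad(B\to\infty,\ A/\gamma\to\infty).$$
The impossibility half needs no symmetry, monotonicity or centering. The matching network is built from Lipschitz activations. If all layers share one activation, the limit is $(1+o(1))A^2B/\gamma^2$ for $B\ge1$ and $A\to\infty$. The depth-aware SeLU family of Chen et al., at a fixed nominal weight gain, reaches only order $1/\gamma$. Hence, for fixed large $A$ and $B$, these three classes tolerate errors of order $L^{-1/3}$, $L^{-1/2}$ and $L^{-1}$ at depth $L$. Activations that act on pairs of channels have no such limit.

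## 1 Introduction

A deep serial network keeps its activations and gradients at a constant scale only if its weights are scaled correctly. With ReLU, a relative error $\gamma$ in every weight variance is amplified to about $e^{\gamma L}$ after $L$ layers. Klambauer et al. (2017) [2] proposed to let the activation function undo such errors, and designed SeLU for this purpose.

Chen et al. (2020) [1] examined this proposal through gradient norm equality. They observed that SeLU pays for its attracting fixed point with a backward gain $1+\epsilon$ per layer, and recommended $\epsilon<1/L$. They also noted that small per-layer errors in the gain still accumulate, and suggested that SeLU need not be the only self-normalizing function.

This leads to a quantitative question: *with the best possible activation functions, how deep can a serial network be before gain errors destroy gradient norm equality?* We answer it in the infinite-width model, for worst-case errors that may differ between layers. Table 1 summarizes the answer.

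**Table 1.** Largest stable depth (Definition 3.1). The last column is for fixed large $A,B$.

| Activations | Largest depth | Tolerable $\gamma$ at depth $L$ |
|---|---|---|
| One SeLU, any coefficients, fixed nominal gain | $\Theta(1/\gamma)$ for fixed $A,B$ | $\Theta(L^{-1})$ |
| One arbitrary pointwise function | $\sim A^2B/\gamma^2$ as $A\to\infty$ | $\Theta(L^{-1/2})$ |
| An arbitrary pointwise function in each layer | $\sim A^2B^2/\gamma^3$ as $B,A/\gamma\to\infty$ | $\Theta(L^{-1/3})$ |
| One two-channel function | unbounded | any |

**Impossibility:** We bound the depth for every sequence of pointwise activations. The proof combines a differential inequality with a choice of errors that steers the forward signal.

**Construction:** We attain the bound, including its leading constant. The network alternates long runs of almost linear layers with rare layers that cancel the accumulated gradient growth.

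**Scope:** The results concern the standard recursions for forward and backward second moments. We make no claim about finite width or test accuracy, and report no experiments.

Throughout, $Z\sim\mathcal N(0,1)$, $x^\pm=\max(\pm x,0)$, and $\operatorname{osc}_Ju=\max_Ju-\min_Ju$. Constants in $O(\cdot)$ are absolute.

## 2 Related Work

### 2.1 Theorems on Signal Propagation

**Criticality.** Poole et al. (2016) [3] and Schoenholz et al. (2017) [4] derived the recursions that we use. Doshi et al. (2023) [5] treat them for Lipschitz activations, and show that LayerNorm with shortcuts is critical for every weight variance. Hayou et al. (2019) [6] and Roberts et al. (2021) [7] analyze the critical points of broad classes of activations. In [6], the second moments of $f$ and $f'$ are compared by Cauchy–Schwarz when $f(0)=0$. Our Lemma 4.1 is a differential comparison in that spirit, without the condition. Dent & Tanner (2026) [8] study how the backward gain varies with the forward variance for sparsifying activations.

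**Obstructions at a Fixed Point.** Philipp et al. (2018) [9] observed gradient explosion with SeLU. Our quantity $e^r$ is a one-layer form of their gradient scale coefficient. The closest impossibility result that we know is by Lu et al. (2020) [10]. Using the Gaussian Poincaré inequality, they show that a centered activation preserving both second moments is linear. Zaied (2026) [11] applies the same inequality to a bounded activation. This obstruction concerns a single variance, and [10] also shows that an affine change of the activation removes it. It therefore gives no depth limit over all activations.

### 2.2 Techniques for Designing Activations

**Depth-Aware Activations.** A follow-up to [1] introduces the variants lSELU and sSELU [12]. Martens et al. (2021) [13] and Murray et al. (2021) [14] stabilize deep networks by making the activation nearly linear. Our upper bounds apply to all of these activations in serial networks.

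**Ingredients That We Reuse.** Yang & Schoenholz studied power-law activations (2017) [15] and layer-dependent variances (2018) [16] in residual networks. Adding a constant to lower the ratio of backward to forward gain is the mechanism of the ordered phase [3], and is also used in [10]. Goo et al. (2026) [17] use a radial activation in place of normalization.

## 3 Gradient Norm Equality under Gain Errors

### 3.1 Dynamics of the Two Norms

Consider $\mathbf x_l=f_l(\mathbf K_l\mathbf x_{l-1})$ for $l=1,\dots,L$, where $\mathbf K_l$ is $n\times n$ with i.i.d. $\mathcal N(0,e^{\xi_l}/n)$ entries. We call $\xi_l$ the *gain error*. Any intended gain is absorbed into $f_l$. An *activation* is a nonconstant, locally Lipschitz function $f:\mathbb R\to\mathbb R$ whose derivative grows at most polynomially. Define
$$V(s)=E[f(e^{s/2}Z)^2],\quad W(s)=E[f'(e^{s/2}Z)^2],\quad v=\log V,\quad r(s)=\log\frac{e^sW(s)}{V(s)}.$$
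These functions are smooth in $s$.

Let $e^{a_l}$ be the second moment of the entries of $\mathbf x_l$, and let $e^{s_l}$ be the pre-activation variance. At infinite width, with a normalized input,
$$a_0=0,\qquad s_l=a_{l-1}+\xi_l,\qquad a_l=v_l(s_l).\tag{1}$$
The backward gain of layer $l$, written $\phi(\mathbf J_l\mathbf J_l^T)$ in [1], is $\chi_l=e^{\xi_l}W_l(s_l)$. These gains multiply along the network.

Up to a common factor, the squared gradient norm with respect to the standardized weights $e^{-\xi_l/2}\mathbf K_l$ is $G_l=e^{a_{l-1}}\prod_{j=l}^L\chi_j$. Here $G_{L+1}$ belongs to a linear readout. Thus
$$\log\frac{G_i}{G_{j+1}}=\sum_{l=i}^jr_l(s_l),\qquad \log\prod_{l=i}^j\chi_l=\sum_{l=i}^jr_l(s_l)+a_j-a_{i-1}.\tag{2}$$

### 3.2 Stable Depth

**Definition 3.1 (Stability).** The network $(f_1,\dots,f_L)$ is *$(\gamma,A,B)$-stable* if, for every $\xi\in[-\gamma,\gamma]^L$, the solution of (1) satisfies
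$$|a_l|\le A\quad\text{for all }l,\qquad\Big|\sum_{l=i}^jr_l(s_l)\Big|\le B\quad\text{for all }i\le j.\tag{3}$$
Let $L^*(\gamma,A,B)$ be the supremum of the depths of stable networks. Let $L^{\rm sh}(\gamma,A,B)$ be the same supremum under the restriction $f_1=\dots=f_L$.

The activations may depend on $L,\gamma,A,B$, but not on $\xi$. The two conditions in (3) are robust versions of the two equations from which Chen et al. obtain their SeLU coefficients. By (2), constraining the Jacobian products instead changes $B$ by at most $2A$.

## 4 Analysis of the Stable Depth

### 4.1 Inspiration: The Price of Contraction

**Lemma 4.1 (Scale Inequality).** Every activation satisfies $v'\ge-\frac12$ and
$$2r'\ \ge\ e^{-r}v'^2-2v'+1\ =\ (1-v')^2+(e^{-r}-1)v'^2.\tag{4}$$
In particular,
$$2r'\ge1-e^r.\tag{5}$$
(Proof: Appendix A.1)

The lemma suggests the answer. To hold $|a_l|\le A$ against errors of size $\gamma$, a typical layer must have $1-v'\approx\gamma/A$. If $r$ is insensitive to the errors, then (4) forces $r\gtrsim\gamma^2/A^2$. The budget $B$ is spent after $A^2B/\gamma^2$ layers.

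One layer with very negative $r$ can refund this budget. By (5), however, it has $r'\gtrsim\frac12$, so its own gain error makes the refund uncertain by $\gamma$. Only $O(B/\gamma)$ refunds are affordable, which suggests the depth $A^2B^2/\gamma^3$. The theorems below make this heuristic exact.

### 4.2 Main Theorems

**Theorem 4.2 (Layer-Dependent Activations).** There is an absolute constant $C_0$ such that, for $0<\gamma\le1$, $A\ge C_0\gamma$ and $B\ge C_0$,
$$L^*(\gamma,A,B)=\left(1+O\Big((\gamma/A)^{1/4}+\frac{\log B}{\sqrt B}\Big)\right)\frac{A^2B^2}{\gamma^3}.$$
The lower bound is achieved with nondecreasing Lipschitz activations. (Proof: Appendices A.2 and A.4)

**Theorem 4.3 (Shared Activation).** For $0<\gamma\le1$, $A\ge2$ and $B\ge1$,
$$L^{\rm sh}(\gamma,A,B)=\big(1+O(A^{-1/2})\big)\frac{A^2B}{\gamma^2}.$$
(Proof: Appendix A.5)

**Remark 4.1.** Fix $\gamma\le1$ and let $L\to\infty$. The infimum of the $D$ for which some depth-$L$ network is $(\gamma,D,D)$-stable is $(1+o(1))(\gamma^3L)^{1/4}$. With a shared activation it is $(1+o(1))(\gamma^2L)^{1/3}$. So pointwise activations can reduce exponential distortion to stretched exponential distortion, and no further.

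### 4.3 Discussion of Prerequisites

The upper bounds use only Lemma 4.1. Its proof is unchanged if each neuron has an independent Gaussian bias or dropout mask, with the expectations also taken over these variables. The upper bounds therefore cover both.

The restriction to pointwise activations and the freedom of the errors to vary between layers both matter, as Section 6 shows.

### 4.4 Components Library

For $\sigma>0$ put $\psi_\sigma(x)=(2\pi)^{1/4}\sigma^{-1/2}\min(x^+,\sigma)$, and let $c_\kappa=(E|Z|^{2\kappa})^{-1/2}$.

**Table 2.** Components. In the first three rows, $v$ and $r$ are locally uniform limits as $\sigma\to0$. (Proof: Appendix A.3)

| Component | $f(x)$ | $v(s)$ | $r(s)$ |
|---|---|---|---|
| Power$(\kappa)$, $\frac12<\kappa<1$ | $c_\kappa x\max(\lvert x\rvert,\sigma)^{\kappa-1}$ | $\kappa s$ | $-\log\big(1-(\frac{1-\kappa}{\kappa})^2\big)$ |
| Ramp$(C)$, $C>0$ | $x+\sqrt C\,\psi_\sigma(x)$ | $s$ | $\log(1+Ce^{-s/2})$ |
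| Reset$(H)$, $H\in\mathbb R$ | $1+e^{-H/2}\psi_\sigma(x)$ | $0$ | $s/2-H$ |
| Sine$(H)$, $H\in\mathbb R$ | $\sqrt2\sin(e^{-H/2}x+\pi/4)$ | $0$ | $s-H$ |

The first three rows satisfy (4) with equality.

**Proposition 4.1.** Suppose that a finite sequence of pairs $(v,r)$ from Table 2 satisfies (3) strictly for every $\xi\in[-\gamma,\gamma]^L$. Then the corresponding network is stable for all small $\sigma$. (Proof: Appendix A.3)

## 5 Serial Neural Networks

### 5.1 The Optimal Network

Let $Y=\lfloor A/\gamma\rfloor\ge4$. A *block* with parameters $(n,H)$ has four stages:

1. $n$ copies of Power$(\frac Y{Y+1})$, which keep $|a|<A$.
2. Power$(\frac j{j+2})$ for $j=Y-1,\dots,3$, which shrink the range of $a$ to $(-3\gamma,3\gamma)$.
3. One Ramp$(B)$.
4. One Reset$(H)$.

The reset removes the gradient growth accumulated in the block. Its $r$ has slope $\frac12$, while the ramp's $r$ has slope nearly $-\frac12$. Together they are therefore sensitive to little except the last gain error. We make the blocks longest in the middle of the network, and shorten them linearly towards both ends.

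**Proposition 5.1.** Under the assumptions of Theorem 4.2, some sequence of blocks is stable and has depth at least
$$\Big(1-O\big(\tfrac\gamma A+\tfrac{\log B}B\big)\Big)\frac{A^2B^2}{\gamma^3}.$$
If stages 3 and 4 are replaced by a single Sine layer, the same bound holds with an extra factor $\frac18$. (Proof: Appendix A.4)

Each whole block has backward gain $e^{O(\gamma)}$. This is the first-moment condition of block dynamical isometry [1], although single layers can be far from it. We do not claim the second-moment condition.

### 5.2 Self-Normalizing Neural Network

Chen et al. fix a nominal weight gain $\gamma_0$ and choose $\lambda,\alpha$ according to the depth. In our notation their activation is
$$f(x)=\lambda\big(y^++\alpha(e^y-1)\mathbf 1_{y<0}\big),\qquad y=\sqrt{\gamma_0}\,x.$$

**Proposition 5.2.** Fix $\gamma_0>0$ and $A,B\ge1$. Over all $\lambda\ne0$ and $\alpha$ shared by the layers, the largest stable depth is $\Theta(1/\gamma)$ for $\gamma\le1$. The constants depend on $\gamma_0,A,B$. (Proof: Appendix A.6)

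ReLU already has this order. At fixed $\gamma_0$, no rule for choosing $\epsilon$ improves it.

## 6 Networks Outside the Bound

**Two-Channel Activations.** Apply a map $F:\mathbb R^2\to\mathbb R^2$ to disjoint pairs of channels. The model is again (1)–(3), with $V=\frac12E|F(X)|^2$, $W=\frac12E\|\nabla F(X)\|_F^2$ and $X\sim\mathcal N(0,e^s\mathbf I_2)$.

**Proposition 6.1.** For all $\gamma,A,B>0$ and every $L$, one shared Lipschitz two-channel activation gives a stable network of depth $L$.

*Proof.* Let $\kappa=A/(A+\gamma)$ and $b^2=\kappa(2-\kappa)$. For a unit vector $\mathbf u$, put
$$F(x)=c|x|^\kappa\big((1-\kappa)\mathbf u+b\,x/|x|\big).$$
Since $(1-\kappa)^2+b^2=1$, the angular means of $|F|^2$ and $\|\nabla F\|_F^2$ are $c^2|x|^{2\kappa}$ and $c^2(\kappa^2+b^2)|x|^{2\kappa-2}$. We have $\kappa^2+b^2=2\kappa$ and $E|X|^{2\kappa}=2\kappa e^sE|X|^{2\kappa-2}$. Hence $r\equiv0$.

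Choose $c$ so that $v(s)=\kappa s$. Induction then gives $|a_l|<A$. The maps $F(x)\min(1,|x|/\sigma)$ are Lipschitz, and their gradients are bounded by a fixed multiple of $|x|^{\kappa-1}$. Dominated convergence and the argument for Proposition 4.1 finish the proof. ∎

**A Common Error.** Suppose that all layers are known to have the same error $\xi$, with $|\xi|\le\gamma\le1$. In the block Ramp$(C)$, Ramp$(C)$, Reset$(2\log C)$, the sum of $r$ is
$$\log(1+e^{\xi/2}/C)+\log(1+e^\xi/C)\in(0,5/C).$$
Take $C=e^{B/4}$ and use $\lfloor C\rfloor$ blocks. All partial sums of $r$ lie in $[0,B/2+8]$. So if $A>2\gamma$ and $B>16$, condition (3) holds at a depth of at least $e^{B/4}$.

## 7 Conclusion

In the infinite-width serial model with worst-case gain errors, the tolerance of depth-aware SeLU at fixed nominal gain has order $1/L$. A better shared activation raises it to $L^{-1/2}$. Varying the activation with the layer raises it to $L^{-1/3}$, and no pointwise design does better. Two channels per activation remove the limit. We leave open the corresponding limits for random errors and for finite width.

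## References

[1] Z. Chen, L. Deng, B. Wang, G. Li, Y. Xie, "A comprehensive and modularized statistical framework for gradient norm equality in deep neural networks," arXiv:2001.00254.

[2] G. Klambauer, T. Unterthiner, A. Mayr, S. Hochreiter, "Self-normalizing neural networks," arXiv:1706.02515.

[3] B. Poole et al., "Exponential expressivity in deep neural networks through transient chaos," NeurIPS 2016.

[4] S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein, "Deep information propagation," ICLR 2017.

[5] D. Doshi, T. He, A. Gromov, "Critical initialization of wide and deep neural networks using partial Jacobians," arXiv:2111.12143.

[6] S. Hayou, A. Doucet, J. Rousseau, "On the impact of the activation function on deep neural networks training," arXiv:1902.06853.

[7] D. Roberts, S. Yaida, B. Hanin, *The Principles of Deep Learning Theory*, arXiv:2106.10165.

[8] E. Dent, J. Tanner, "How controlling the variance can improve training stability of sparsely activated DNNs and CNNs," arXiv:2602.05779.

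[9] G. Philipp, D. Song, J. Carbonell, "Gradients explode – deep networks are shallow – ResNet explained," ICLR Workshop 2018.

[10] Y. Lu, S. Gould, T. Ajanthan, "Bidirectionally self-normalizing neural networks," arXiv:2006.12169.

[11] M. Zaied, "Geometry, not statistics: SaluNet for normalization-free CNNs and Transformers," arXiv:2606.02927.

[12] "Redefining self-normalization property," preprint.

[13] J. Martens et al., "Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping," arXiv:2110.01765.

[14] M. Murray, V. Abrol, J. Tanner, "Activation function design for deep networks: linearity and effective initialisation," arXiv:2105.07741.

[15] G. Yang, S. Schoenholz, "Mean field residual networks: on the edge of chaos," arXiv:1712.08969.

[16] G. Yang, S. Schoenholz, "Deep mean field theory: layerwise variance and width variation as methods to control gradient explosion," 2018.

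[17] S. Goo, H. Yun, S. Jung, "Z-plane neural networks: bounded geometric activation replaces ReLU and LayerNorm," arXiv:2606.15669.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

Let $X=e^{s/2}Z$. Differentiating the Gaussian density in $s$ gives
$$2V'+V=E[Z^2f(X)^2],\qquad 2W'+W=E[Z^2f'(X)^2].$$
The first identity gives $v'\ge-\frac12$. The chain rule gives $V'=E[Xf(X)f'(X)]$. So, by Cauchy–Schwarz,
$$V'^2\le Ve^s(2W'+W).$$
Divide by $e^sVW$ and use $W'/W=r'+v'-1$. This gives $e^{-r}v'^2\le2r'+2v'-1$, which is (4). Minimizing its right side over $v'$ gives (5). ∎

### A.2 Proof of Theorem 4.2: Upper Bound

Fix a stable network of depth $L$, and set
$$h=\frac\gamma{\sqrt B},\qquad\gamma_1=\gamma-3h,\qquad g=(\gamma-2h)\frac B{B+1},\qquad K=1+\log(B+1).$$
We build a family of trajectories in which $s_l$ can be chosen independently in each layer.

**Tubes.** A *tube* consists of centers $c_0=0,c_1,\dots$ and compact intervals $J_1,J_2,\dots$ such that
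$$J_l\subset I_l:=[c_{l-1}-\gamma+2h,\ c_{l-1}+\gamma-2h],\qquad\operatorname{osc}_{J_l}v_l\le2h,\qquad c_l\in v_l(J_l).$$
Every selection $s_l\in J_l$ solves (1) with admissible errors, because $|s_l-a_{l-1}|\le(\gamma-2h)+2h$. In particular, $|c_l|\le A$.

Write $M_l=\max_{J_l}r_l$ and $\omega_l=\operatorname{osc}_{J_l}r_l$. Selecting all maximizers, or all minimizers, gives for $i\le j$
$$\sum_{l=i}^jM_l\le B,\qquad\sum_{l=i}^j(M_l-\omega_l)\ge-B,\qquad\text{and hence}\qquad\sum_l\omega_l\le2B.\tag{6}$$

**Extending a tube.** Given a tube of length $l-1<L$ and a *control* $x\in[-\gamma_1,\gamma_1]$, put $t=c_{l-1}+x$. Then $[t,t+h]\subset I_l$. We drop the index $l$ from $v$ and $r$, and distinguish three cases.

- *Regular step:* $r(t)\ge-K$ and $\operatorname{osc}_{[t,t+h]}v\le2h$. Take $J_l=[t,t+h]$ and $c_l=\frac1h\int_{J_l}v$. Put $\kappa_l=(v(t+h)-v(t))/h$, which is the derivative of this mean with respect to $t$.
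- *Steep step:* $r(t)\ge-K$ and $\operatorname{osc}_{[t,t+h]}v>2h$. Take $J_l=[t,t']\subset[t,t+h]$ with $\operatorname{osc}_{J_l}v=2h$, and $c_l=v(t)$.
- *Deep step:* $r(t)<-K$. Take an interval $J_l\subset I_l$ containing $t$ with $\operatorname{osc}_{J_l}r=g$, and $c_l=v(t)$.

We check that the deep step is valid. Consider an interval containing $t$ on which $\operatorname{osc}r\le g$. Since $g\le1$, we have $e^{-r}\ge B+1$ there. So (5) and (4) give
$$2r'\ge\frac B{B+1},\qquad 2r'\ge Bv'^2.$$
If $\operatorname{osc}_{I_l}r<g$, integrating the first inequality over $I_l$ gives a contradiction. Hence $J_l$ exists, by continuously growing $\{t\}$ to $I_l$. The second inequality gives $\int_{J_l}v'^2\le2g/B$. By Cauchy–Schwarz, $\operatorname{osc}_{J_l}v\le\sqrt{2\gamma\cdot2g/B}\le2h$. Note also that $M_l<0$.

The *price* of a regular or steep step is $p_l=M_l^++2\omega_l/h$. Deep steps have price zero.

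**Lemma A.1.**

(a) A regular or steep step has $M_l^-\le2(1+K)\omega_l/h$.

(b) A steep step has $p_l\ge\frac14$.

(c) A regular step with $p_l<\frac14$ has $\kappa_l>0$ and $|\log\kappa_l|\le\sqrt{p_l}/(1-\sqrt{p_l})$.

*Proof.* We drop the index, and use $2\omega\ge\int_J2r'$ throughout.

(a) We may assume $-K\le M<0$. For a regular step, (5) gives
$$2\omega\ge h(1-e^M)\ge\frac{h|M|}{1+|M|}\ge\frac{h|M|}{1+K}.$$
For a steep step, $\int_J|1-v'|\ge2h-|J|\ge h$. So (4) gives $2\omega\ge\int_J(1-v')^2\ge h^2/|J|\ge h$, which suffices.

(b) We may assume $M^+<\frac14$. Let $k$ be the mean of $|v'|$ on $J$. Then $k\ge2h/|J|\ge2$ and $|J|k^2\ge h$. By (4), Jensen's inequality and $e^{-M}\ge1-M^+$,
$$2\omega\ge|J|(e^{-M}k^2-2k+1)\ge|J|k^2\big((1-1/k)^2-M^+\big)\ge h(\tfrac14-M^+).$$

(c) In the same way, $2\omega/h\ge(1-\kappa)^2-M^+\kappa^2$. Hence $(1-\kappa)^2\le p\max(1,\kappa^2)$. This excludes $\kappa\le0$, and gives $\min(\kappa,1/\kappa)\ge1-\sqrt p$. Now use $-\log(1-y)\le y/(1-y)$. ∎

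**Lemma A.2.** A tube has $N\le2B/g$ deep steps, and $\sum_{\rm deep}|M_l|\le B^2/g$.

*Proof.* The first claim follows from (6). Let $P_k$ and $Q_k$ be the partial sums of $M_l$ just before and just after the $k$-th deep step. By (6),
$$P_k-Q_j\le B-(j-k+1)g\quad(k\le j),\qquad P_k-Q_j\le B\quad(k>j).$$
Pairing $k$ with $j=N+1-k$ gives
$$\sum_{k=1}^N(P_k-Q_k)\le NB-g\sum_{1\le k\le(N+1)/2}(N+2-2k)\le NB-\frac{gN^2}4\le\frac{B^2}g.\qquad∎$$

By (6), $\sum M_l^+\le B+\sum M_l^-$. Lemmas A.1(a) and A.2 therefore bound the total price of any tube:
$$\sum_lp_l\le B+\frac{B^2}g+\frac{4(1+K)B}h+\frac{4B}h=\Big(1+O\big(\tfrac{\log B}{\sqrt B}\big)\Big)\frac{B^2}\gamma.\tag{7}$$

It remains to find a tube whose price grows steadily. Put
$$U=1+\frac A{\gamma_1},\quad m=\lceil U^{3/2}\rceil,\quad\tau=\frac{\sqrt m}U,\quad\Lambda=\frac mU-\log U,\quad\theta=\frac{(1-\tau)^2\Lambda^2}m.$$
For large $C_0$ we have $\Lambda>0$ and $\theta\le\tau^2\le\frac14$.

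**Lemma A.3.** Every tube of length at most $L-m$ can be extended by $m$ steps that include a deep step or have total price at least $\theta$.

*Proof.* Suppose not. For each $x\in[-\gamma_1,\gamma_1]$, use the control $x$ in all $m$ steps, and number these steps $1,\dots,m$. None is deep and each has price below $\tau^2$. So all are regular, by Lemma A.1(b). By Lemma A.1(c) and Cauchy–Schwarz,
$$\sum_{j=1}^m|\log\kappa_j|<\frac{\sqrt{m\theta}}{1-\tau}=\Lambda\qquad\text{for every }x.\tag{8}$$

Because all steps are regular for every $x$, the new centers $c_j(x)$ are smooth. Put $u_0=1$ and $u_j=1+c_j'(x)$. The chain rule gives $u_j=1+\kappa_ju_{j-1}>1$. Hence
$$-\log\kappa_j=\log u_{j-1}-\log(u_j-1)\ge\log u_{j-1}-\log u_j+\frac1{u_j}.$$
Summing over $j$,
$$-\sum_j\log\kappa_j\ge\sum_j\frac1{u_j}-\log u_m.$$
Since $|c_j|\le A$, the mean of $u_j$ over $x\in[-\gamma_1,\gamma_1]$ is at most $U$. By Jensen's inequality, the mean of the right side is at least $m/U-\log U=\Lambda$. This contradicts (8). ∎

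Apply Lemma A.3 repeatedly, starting from the empty tube. This gives $\lfloor L/m\rfloor\le N+\theta^{-1}\sum p_l$, and so
$$L\le m\Big(1+\frac{2B}g\Big)+\frac m\theta\sum_lp_l.$$
The first term is $O(U^{3/2}B/\gamma)$. In the second term,
$$\frac m\theta=\big(1+O(U^{-1/4})\big)U^2,\qquad U=\big(1+O(B^{-1/2}+\gamma/A)\big)\frac A\gamma.$$
Inserting (7) proves the upper bound. ∎

### A.3 Proof of Table 2 and Proposition 4.1

**Power.** The activation and its derivative are bounded in absolute value by $c_\kappa|x|^\kappa$ and $c_\kappa|x|^{\kappa-1}$. Both bounds are square integrable under a Gaussian, since $\kappa>\frac12$. For $s$ in a compact set, the Gaussian densities are dominated by a multiple of a single one. So $V$ and $W$ converge locally uniformly to those of $c_\kappa\operatorname{sign}(x)|x|^\kappa$. The identity $E|Z|^{2\kappa}=(2\kappa-1)E|Z|^{2\kappa-2}$ gives $e^r=\kappa^2/(2\kappa-1)$, as listed.

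**Ramp and Reset.** We have $\sup|\psi_\sigma|=O(\sqrt\sigma)$. Locally uniformly in $s$, with $X=e^{s/2}Z$,
$$E[\psi_\sigma'(X)]\to0,\qquad E[\psi_\sigma'(X)^2]\to e^{-s/2}.$$
Thus $(V,W)$ tends to $(e^s,1+Ce^{-s/2})$ for the ramp and to $(1,e^{-H-s/2})$ for the reset.

**Sine.** With $b=e^{-H/2}$ we have $f^2=1+\sin2bx$ and $f'^2=b^2(1-\sin2bx)$. Hence $V=1$ and $W=e^{-H}$.

**Proposition 4.1.** By induction on $l$, the quantities $a_l$ and $r_l(s_l)$ converge uniformly on the compact cube $[-\gamma,\gamma]^L$. Their limits are continuous. So the strict inequalities have a uniform margin, and persist for small $\sigma$. ∎

### A.4 Proof of Proposition 5.1

We use the limiting pairs $(v,r)$ and verify (3) strictly. Proposition 4.1 then applies. This also proves the lower bound in Theorem 4.2.

**Forward pass.** A block starts at $a=0$. Stage 1 preserves $|a|<Y\gamma$. Power$(\frac j{j+2})$ turns $|a|<(j+1)\gamma$ into $|a|<j\gamma$. The ramp therefore has $|s|=|a|<4\gamma\le A$. The reset returns $a$ to $0$.

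**One block.** Each layer of stage 1 has $r=\rho:=-\log(1-Y^{-2})$. Stage 2 contributes at most $-\sum_{j\ge3}\log(1-4/j^2)=\log6$. Every $r$ before the reset is positive, and their sum is at most $n\rho+D$, where
$$D=\log6+\log(1+e^2B).$$
Let $s$ be the state at the ramp and $\xi$ the error at the reset. These two layers contribute
$$\log(1+Be^{-s/2})+\frac{s+\xi}2-H=\log(B+1)-H+\zeta,\qquad\zeta=\frac\xi2+\log\frac{B+e^{s/2}}{B+1}.$$
Since $|e^{s/2}-1|\le e^{2\gamma}-1\le7\gamma$, we have $|\zeta|\le z:=\gamma/2+7\gamma/B$. So the sum of $r$ over a block is $\zeta$ plus a constant, and we can set this constant freely through $H$.

**The schedule.** Put
$$B'=B-D-1,\qquad N=\Big\lfloor\frac{B'}{2z}\Big\rfloor-1,\qquad t_k=\frac{B'}2-|k|z.$$
Then $t_k\ge(N+1-|k|)z\ge0$ for $|k|\le N+1$. Use blocks indexed by $k=-N,\dots,N$. Take $n_k=\lfloor2t_k/\rho\rfloor$, and choose $H_k$ so that block $k$ has sum $t_k-t_{k+1}+\zeta_k$.

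Fix the errors. Subtract $t_{-N}+\sum_{k<0}\zeta_k$ from all partial sums of $r$, which leaves their differences unchanged. At the start of block $k$, the shifted sum is within $|k|z$ of $-t_k$. This also holds at the end of the network, with $k=N+1$.

Before the reset, the sum increases by at most $2t_k+D$. Since $t_k+|k|z=B'/2$, every shifted partial sum lies in $[-B'/2,\ B'/2+D]$. This interval has length $B-1$, so (3) holds strictly.

**Depth.** The number of layers is at least
$$\sum_{|k|\le N}(n_k+1)\ge\frac2\rho\sum_{|k|\le N}t_k\ge\frac{2z(N+1)^2}\rho\ge\frac{(B'-2z)^2}{2z\rho}.$$
Now use $1/\rho\ge Y^2-1$, $2z=\gamma(1+14/B)$ and $B'=B-O(\log B)$.

A Sine layer contributes $s-H$ with $|s|<4\gamma$. The same argument therefore applies to that variant with $z=4\gamma$. ∎

### A.5 Proof of Theorem 4.3

For the lower bound, use Power$(\frac A{A+\gamma})$ in every layer. Then $|a_l|<A$ and $1/r\ge A^2/\gamma^2-1$. Every integer $L<B/r$ is achievable by Proposition 4.1. Hence $L^{\rm sh}\ge A^2B/\gamma^2-B-1$.

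For the upper bound, we find an interval on which the errors can hold the state fixed. Write $d(s)=v(s)-s$.

**Lemma A.4.** Let $\gamma\le1$, $0<\eta\le\frac14$ and $T=2\lceil4(A+1)/(\eta\gamma)\rceil$. Suppose that a network with a shared activation is stable and has depth $L>T$. Then there is a compact interval $I\subset[-A-1,A+1]$ such that
$$|d|\le\gamma\ \text{ and }\ |r|\le\beta:=\frac B{L-T}\ \text{ on }I,\qquad\int_I|d'|\ge2(1-2\eta)\gamma.$$

*Proof.* Every reachable state lies in $[-A-1,A+1]$. First take zero errors, so that $s_{l+1}=v(s_l)$, and split the orbit into maximal monotone runs.

Suppose that an increasing run ends with a step from $x$ to $y=v(x)$. Since $v'\ge-\frac12$, we have $v\ge(x+y)/2$ on $[x,y]$. The following decreasing run therefore stays in $[(x+y)/2,y]$. The reverse case is symmetric.

Thus each run covers at most half the distance of the previous one, and the orbit has total variation at most $4(A+1)$. So some state $s_*=s_l$ with $l\le T/2$ has $|d(s_*)|\le\eta\gamma$.

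Let $I$ be the connected component of $\{|d|\le(1-\eta)\gamma\}$ containing $s_*$. From $s\in I$, an admissible error leads to any prescribed point within $\eta\gamma$ of $s$. So every point of $I$ within $4(A+1)$ of $s_*$ can be reached by layer $T$.

This forces $I\subset[-A-1,A+1]$. Hence every $s\in I$ can be reached by layer $T$, and then held through layer $L$. Stability gives $(L-T)|r(s)|\le B$. Finally, $|d|=(1-\eta)\gamma$ at both endpoints of $I$, while $|d(s_*)|\le\eta\gamma$. This gives the bound on $\int_I|d'|$. ∎

Assume $L>T$, and let $\ell=|I|$ and $S=\int_Id'^2$. By (4), $2r'\ge d'^2-\beta(1+d')^2$ on $I$. Integration gives
$$4\beta\ge S-\beta(\ell+4+S),\qquad\text{that is,}\qquad\frac1\beta\le1+\frac{\ell+8}S.$$
By Cauchy–Schwarz, $S\ge4(1-2\eta)^2\gamma^2/\ell$. Since $\ell\le2(A+1)$,
$$L=T+\frac B\beta\le T+B+\frac{(A+1)(A+5)B}{(1-2\eta)^2\gamma^2}.$$
The final bound is trivial if $L\le T$. Take $\eta=1/(4\sqrt A)$, for which $T=O(A^{3/2}/\gamma)$. This proves the theorem. ∎

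### A.6 Proof of Proposition 5.2

The choice $\alpha=0$, $\lambda^2=2/\gamma_0$ has $v(s)=s$ and $r\equiv0$. It is stable up to depth $\lfloor A/\gamma\rfloor$.

For the upper bound, let $q=\gamma_0e^s$ and $X\sim\mathcal N(0,q)$, and put
$$P(s)=E[(e^X-1)^2\mathbf 1_{X<0}],\qquad Q(s)=qE[e^{2X}\mathbf 1_{X<0}].$$
Then $V=\lambda^2(q/2+\alpha^2P)$ and $e^sW=\lambda^2(q/2+\alpha^2Q)$.

The Gaussian Poincaré inequality states that $\operatorname{Var}u(X)\le qE[u'(X)^2]$, with equality only for affine $u$. Applied to $u(x)=\operatorname{sign}(x)(1-e^{-|x|})$, it gives $Q>P$. Therefore
$$1-v'=\frac{P-P'}{Q-P}\,(e^r-1).$$
The fraction does not depend on $\lambda$ or $\alpha$. On $[-A-1,A+1]$ its absolute value is at most some $C=C(A,\gamma_0)>0$.

Apply Lemma A.4 with $\eta=\frac14$. Either $L\le T$, or
$$\gamma\le\int_I|1-v'|\le2(A+1)C(e^\beta-1).$$
In the second case $\beta\ge c(A,\gamma_0)\gamma$ for some $c(A,\gamma_0)>0$, and $L=T+B/\beta$. In both cases $L\le C'(A,B,\gamma_0)/\gamma$. ∎
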